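# How Much Return Survives Zero Labels in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data sharing (UDS) assigns reward zero to unlabeled transitions and merges them with labeled ones. The merged dataset no longer records which zeros were observed and which were imputed. What does this loss of information cost the best possible learner? We find the exact answer in two regimes.

When the reward is too complex to learn, it costs nothing in the minimax sense. We give an algorithm for zero-labeled data that needs no model of the reward, the value function or the labeling policy. Its guarantee cannot be improved asymptotically by any method, including reward prediction.

When the reward can be learned, and at least half the data is unlabeled, the best learner on merged data keeps exactly a fraction $2/(1+\sqrt C)$ of the return of the best policy with concentrability $C$. This does not depend on the labeled proportion $\lambda$. In contrast, the best that any conservative penalty can guarantee is $\Theta(\sqrt{\lambda/C})$.

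## 1 Introduction

Logs of interaction are often plentiful, while reward annotations are scarce. A robot laboratory may hold months of recordings and have scored only an afternoon's worth for the task at hand. Yu et al. (2022) showed that it often works well to score everything else as zero and run conservative offline reinforcement learning (RL) on the union. Their method, UDS, multiplies the reward at each state-action pair by the labeled fraction of the data there. Their analysis accordingly contains a reward bias that does not vanish with more data.

Later work attributes this bias to the labels and replaces the zeros by a pessimistic reward model (Hu et al., 2023; Zhu et al., 2025). But UDS makes two separate choices. It discards the *flag* that says whether a transition was labeled, and it applies a standard objective to what remains. Which choice causes the loss? How much return could the best algorithm recover from the same merged dataset?

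In this paper, we show that the dependence on the amount and quality of the unlabeled data comes entirely from the objective. Suppose that the labeled data contains behaviors $\pi_1,\dots,\pi_K$ in unknown proportions $q_1,\dots,q_K$, possibly together with other data, and has mean reward $J_L$. Our central quantity is

$$
\frac{1}{J_L}\sum_{k} q_k\,J(\pi_k)^2. \tag{1}
$$

This is the return from choosing each behavior with probability equal to its share of the labeled reward. A logarithmic objective attains (1) from zero-labeled data, without being told the behaviors or their proportions.

Our main contribution is this guarantee together with three lower bounds. First, if the reward is unrestricted, keeping the flags does not improve on (1). Second, if the reward is learnable, (1) gives the exact competitive ratio of merged data. Third, no objective of the form "estimated return minus a penalty" has a ratio that stays positive as $\lambda\to0$.

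## 2 Related Work

**Offline RL with unlabeled data.** Yu et al. (2022) bound the bias of UDS additively. Hu et al. (2023) obtain vanishing error in linear MDPs through pessimistic reward prediction. Li, Boots and Cheng (2023) and Zhu et al. (2025) also rely on a reward model. Li, Misra, Kolobov and Cheng (2023) explain robustness to wrong rewards through pessimism and favorably biased data. To our knowledge, no earlier work determines the best guarantee available from zero-labeled data.

**Learning without a reward model.** Existing guarantees replace the reward model by known logging probabilities (Gabbianelli et al., 2023), or by realizable values and density ratios (Zhan et al., 2022). We assume neither. We use unlabeled data to estimate occupancies, and accept an approximation factor that we prove unavoidable.

**Learning from successes.** Reward-weighted likelihood goes back to Dayan and Hinton (1997). Eysenbach et al. (2021) note that successes alone do not identify the reward, and derive a robust Hellinger objective. The result closest to (1) is due to Russo (2026): imitating successful trajectories gives a relative improvement of at least the squared coefficient of variation of the action values. In a bandit, this is (1) with the arms as behaviors. Our bound holds for every decomposition into whole policies, uses only separate transitions, and has matching lower bounds.

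**Techniques.** Our update is a reward-weighted form of Soft-Bayes (Orseau et al., 2017). The optimality condition of the logarithm is familiar from investment (Bell and Cover, 1980) and fair division (Fain et al., 2016). Our lower bounds adapt the idea of hiding a dependence between sampling and outcomes in a large space (Robins and Ritov, 1997), the hidden partitions of Foster et al. (2022), and potential-based shaping (Ng et al., 1999).

## 3 Preliminaries

**Offline RL.** We consider a finite Markov decision process (MDP) of arbitrary size, with discount $\gamma\in(0,1)$ and mean reward $r(x)\in[0,1]$, where $x=(s,a)$. A policy has normalized discounted occupancy $d^\pi$ and return $J(\pi)=\langle d^\pi,r\rangle$. Occupancies are exactly the nonnegative solutions of the Bellman flow equations (Puterman, 1994, Section 6.9). Hence *an affine combination of occupancies is an occupancy whenever its entries are nonnegative*. We identify policies with their occupancies.

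**Zero-labeled data.** The labeled and unlabeled data come from unknown policies with occupancies $d_L$ and $d_U$. Write $J_L=J(d_L)>0$. The merged dataset has $N$ independent transitions with labels $y_t\in[0,1]$. With probability $\lambda$, $x_t\sim d_L$ and $y_t$ has mean $r(x_t)$. Otherwise, $x_t\sim d_U$ and $y_t=0$. The expected number of labels is $n=\lambda N$. The merged distribution, the labeled fraction and the effective reward are

$$
\mu=\lambda d_L+(1-\lambda)d_U,\qquad f=\lambda d_L/\mu,\qquad g=fr,
$$

with $0/0=0$. A learner is *flag-blind* if it is not told the source of each transition.

**Conservative objectives.** With unlimited data, UDS maximizes $\widehat J(\pi)-\alpha D(\pi,\mu)$, where $\widehat J(\pi)=\langle d^\pi,g\rangle$ and $D$ is a divergence from the merged behavior, such as that of CQL (Kumar et al., 2020). More generally, call a flag-blind learner *return-based* if it uses the labels only through the function $\widehat J(\cdot)$. It may use the dynamics and $\mu$ in any way. This class contains every label-independent penalty or constraint.

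## 4 What Zero Labels Cost in Offline RL

### 4.1 A Guarantee Without Any Reward Assumption

Let $\Pi$ be a finite class of at least two policies. Suppose that a separate sample has given nonnegative occupancy estimates $b_\pi$ with $\|b_\pi-d^\pi\|_1\le\varepsilon$ for all $\pi\in\Pi$. This step needs no labels.

Our algorithm, **Log-UDS**, starts from uniform weights $w_1$ on $\Pi$. With $b_t=\sum_\pi w_t(\pi)b_\pi$, it makes one pass over the merged data:

$$
w_{t+1}(\pi)=w_t(\pi)\,\frac{1+\beta y_t\,b_\pi(x_t)/b_t(x_t)}{1+\beta y_t}. \tag{2}
$$

It skips the update if $b_t(x_t)=0$, and outputs a policy drawn from $\frac1N\sum_{t\le N}w_t$. A zero label, whether observed or imputed, leaves the weights unchanged.

**Theorem 4.1 (Performance guarantee for Log-UDS).** *Let $\beta=\sqrt{\log|\Pi|/n}$. For all $\pi_1,\dots,\pi_K\in\Pi$ and all $q_k>0$ with $\sum_kq_kd^{\pi_k}\le d_L$,*

$$
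\mathbb E\,J(\widehat\pi)\ \ge\ \underbrace{\frac{\sum_kq_kJ(\pi_k)^2}{J_L+\beta}}_{\text{(a): recovered return}}-\underbrace{\frac{K\beta}{2}}_{\text{(b): label error}}-\underbrace{3\varepsilon}_{\text{(c): occupancy error}}.
$$

Appendix A.1 contains the proof. Terms (a) and (b) depend neither on the size of the MDP nor on the unlabeled data. Three cases illustrate the bound as $\beta,\varepsilon\to0$.

**(I) One good policy is covered.** If $\pi^*\in\Pi$ and $d^{\pi^*}\le Cd_L$, the guarantee is $J(\pi^*)^2/(CJ_L)$, whatever the rest of the labeled data contains. If the rest earns no reward, this equals $J(\pi^*)$.

**(II) The labeled data is a mixture of policies in $\Pi$.** If $\sum_kq_k=1$, the guarantee is $J_L+\operatorname{Var}_{k\sim q}(J(\pi_k))/J_L$. Variation in the quality of the labeled behaviors becomes policy improvement.

**(III) Unlabeled data is essential.** For every integer $C\ge2$, there are problems where Log-UDS approaches the optimal return, while every method given only the labeled transitions gets essentially a $1/C$ fraction of it (Appendix A.3).

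### 4.2 Can Reward Prediction Do Better?

A learner that keeps the flags also sees genuine failures, and can fit a reward model or reweight the data. The next result shows that this does not raise the guarantee, whenever the behaviors being compared with are at least as good as the labeling policy.

**Theorem 4.2 (Zero labels are minimax optimal for unrestricted rewards).** *Fix $q_k>0$ and $0<J_L\le J_k<1$ for $k\le K$. Suppose that the numbers $p_k=q_kJ_k/J_L$ are rational and sum to at most one. There is a constant $M$ with the following property. For every $N$, every $\delta>0$, and every learner given the flags and the exact dynamics, there is an instance with labeled return $J_L$, $|\Pi|\le M$, and policies $\pi_k\in\Pi$ such that*

$$
J(\pi_k)=J_k,\qquad \sum_kq_kd^{\pi_k}\le d_L,\qquad \mathbb E\,J(\widehat\pi)\le\frac{\sum_kq_kJ_k^2}{J_L}+\delta .
$$

*The learner may output any policy, inside or outside $\Pi$.*

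The proof is in Appendix A.2. Together, Theorems 4.1 and 4.2 show that with known dynamics the minimax return converges to (1), with or without flags. The reason is that in a large space the labeling policy can concentrate on rare failing actions. Its observed zeros then mislead just as imputed zeros do.

Methods that are consistent for simple rewards can be far worse than (1).

**Proposition 4.3 (Consistency excludes a multiplicative guarantee).** *For every $N$ and $\delta>0$, there is a linear MDP with two features, optimal return $1$ and uniform data, with the following property. Every learner with expected return at least $1-\delta$ on it has expected return at most $2\delta$ on another instance with the same dynamics, where (1) equals $1/6$ with $K=1$ and $|\Pi|=2$.*

This applies to pessimistic linear reward prediction, and to any other method that solves the linear problem (Appendix A.3).

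### 4.3 The Exact Price When the Reward Is Learnable

We now fix the MDP and give the learner the dynamics, $\lambda$, $C$, and the exact law of its data. For $C\ge1$, let

$$
J_C^*=\max\{J(\pi):d^\pi\le Cd_L\}.
$$

The *ratio* of a learner is the infimum of $\mathbb EJ(\widehat\pi)/J_C^*$ over all instances. With flags, the ratio is $1$, because $r$ is known on the support of $d_L$. Without flags, we use the population form of Log-UDS, the convex program

$$
\widehat d\in\arg\max_{d\ \text{an occupancy}}\ \sum_x\mu(x)g(x)\log d(x). \tag{3}
$$

Since $\mu g=\lambda rd_L$, its solutions do not depend on $d_U$ or $\lambda$.

**Theorem 4.4 (Optimal ratio on merged data).** *Every solution of (3) has return at least (1), for all policies and weights with $\sum_kq_kd^{\pi_k}\le d_L$. Consequently, for all $C\ge1$ simultaneously,*

$$
J(\widehat d)\ \ge\ \frac{2}{1+\sqrt C}\,J_C^* .
$$

*For every $\lambda\le1/2$ and $C\ge1$, no flag-blind learner has a larger ratio.*

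See Appendix A.4 for the proof. Table 1 compares this ratio with those obtained below.

*Table 1: Worst-case fraction of $J_C^*$ retained with unlimited data, for $\lambda\le1/2$.*

| Learner | Uses flags | Ratio |
|---|---|---|
| UDS without a penalty | no | exactly $\lambda/(\lambda+(1-\lambda)C)$ |
| UDS with the best penalty | no | $\Theta(\sqrt{\lambda/C})$ |
| Log-UDS (optimal) | no | exactly $2/(1+\sqrt C)$ |
| UDS with square-root reweighting | yes | $\Theta(C^{-1/3})$ |
| Exact reward prediction | yes | $1$ |

### 4.4 Can Conservatism or Reweighting Close the Gap?

One might hope to match Log-UDS by designing a better penalty. This is impossible.

**Theorem 4.5 (Limits of conservative objectives).** *Let $\lambda\le1/2$ and $C\ge1$. Maximizing $\widehat J$ has ratio exactly $\lambda/(\lambda+(1-\lambda)C)$. The best ratio of a return-based learner lies between $\sqrt{\lambda/C}$ and $11\sqrt{\lambda/C}$.*

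The proof is in Appendix A.5. It builds a tree with one valuable leaf. Unlabeled data dilutes the reward at that leaf until it equals the small rewards for leaving the path to it. The function $\widehat J$ is then the same for every choice of leaf. The *location* of the observed rewards still identifies the leaf, and (3) uses this information.

At $C=1$, the theorem says that no penalty guarantees more than $11\sqrt\lambda$ times the labeling policy's own return. At $\lambda=1/2$, it says that a suitable constraint is within a factor $2\sqrt2$ of the best flag-blind ratio. This supports the balanced minibatches used by Yu et al. (2022).

Reweighting uses the flags, so it can pass the barrier of Theorem 4.4. Yu et al. (2022) derive the target distribution proportional to $\sqrt{d_Ld^\pi}$ for a fixed policy $\pi$. This makes the effective reward proportional to $r\sqrt{d_L/d^\pi}$. Call $\pi$ *self-consistent* if $d^\pi>0$ wherever $rd_L>0$, and $\pi$ is optimal for this reward.

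**Proposition 4.6 (Square-root reweighting).** *Self-consistent policies exist, and each has return at least $C^{-1/3}J_C^*$. The factor $C^{-1/3}$ is tight up to a factor of $2$.*

Appendix A.6 gives the proof.

## 5 Discussion

In the worst case, the flags are useful only to the extent that the problem has structure a learner can estimate. Without such structure, zero-labeled data supports the optimal guarantee. With a fully learnable reward, it supports the ratio $2/(1+\sqrt C)$. Any further loss as unlabeled data accumulates is due to the objective.

These are worst-case results for independent transitions, and we report no experiments. Theorem 4.1 requires occupancy estimates for all of $\Pi$, and update (2) takes time linear in $|\Pi|$. We do not claim that term (b) or the constant $11$ is sharp. An implementation of (3) with neural function approximation remains to be developed.

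## Appendix A: Proofs

All lower-bound instances use Bernoulli labels.

### A.1 Performance Guarantee for Log-UDS: Proof of Theorem 4.1

Write $J_k=J(\pi_k)$. Update (2) keeps the weights positive and normalized. Since $w_{N+1}(\pi_k)\le1$,

$$
\sum_t\log\Big(1+\beta y_t\frac{b_{\pi_k}(x_t)}{b_t(x_t)}\Big)\le\log|\Pi|+\beta\sum_ty_t ,
$$

where skipped steps contribute zero on the left.

**Taking expectations.** Concavity gives

$$
\log(1+cz)\ge c\log(1+z)\qquad(c\in[0,1],\ z\ge0). \tag{4}
$$

Apply (4) with $c=y_t$. The pair $(x_t,y_t)$ is independent of $w_t$, and $\mathbb E[y_t\phi(x_t)]=\lambda\sum_xrd_L\phi$ for every fixed $\phi$. Let $\bar b=\mathbb E\frac1N\sum_tb_t$. The map $z\mapsto\log(1+c/z)$ is convex for $c\ge0$, so Jensen's inequality gives

$$
\sum_xr\,d_L\log\Big(1+\frac{\beta b_{\pi_k}}{\bar b}\Big)\le\frac{\log|\Pi|}{n}+\beta J_L=\beta(J_L+\beta). \tag{5}
$$

**Dividing the return among the behaviors.** Define

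$$
u_k=\min(b_{\pi_k},d^{\pi_k}),\qquad \alpha_k=\frac{q_ku_k}{d_L},\qquad U_k=\langle u_k,r\rangle,\qquad E_k=\langle\alpha_k\bar b,r\rangle .
$$

Then $\sum_k\alpha_k\le1$ pointwise, so $\langle\bar b,r\rangle\ge\sum_kE_k$. Also $J_k-\varepsilon\le U_k\le J_k$.

Suppose $U_k>0$, and restrict the sum in (5) to $\{u_k>0\}$, where $\alpha_k$ and $\bar b$ are positive. Use $b_{\pi_k}\ge u_k$, then (4) with $c=\alpha_k$, and then Jensen's inequality with weights $ru_k/U_k$:

$$
\beta(J_L+\beta)\ \ge\ q_k\sum_xr\,u_k\log\Big(1+\frac{\beta u_k}{\alpha_k\bar b}\Big)\ \ge\ q_kU_k\log\Big(1+\frac{\beta U_k}{E_k}\Big).
$$

Put $z=\beta(J_L+\beta)/(q_kU_k)$. Since $1/(e^z-1)\ge1/z-1/2$ and $U_k\le1$,

$$
E_k\ \ge\ \frac{\beta U_k}{e^z-1}\ \ge\ \frac{q_kU_k^2}{J_L+\beta}-\frac\beta2 .
$$

The final bound also holds if $U_k=0$.

**Combining the bounds.** We have $U_k^2\ge J_k^2-2\varepsilon J_k$ and $\sum_kq_kJ_k\le J_L$. Hence replacing each $U_k$ by $J_k$ costs at most $2\varepsilon$ in total. Finally, $\mathbb EJ(\widehat\pi)\ge\langle\bar b,r\rangle-\varepsilon$. ∎

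### A.2 When Are Flags Useless? Proof of Theorem 4.2

**Construction.** Let $p_0=1-\sum_{k\ge1}p_k$, and choose $m\ge2$ so that every $mp_k$ is an integer. There are $S$ states. The initial state and every next state are uniform, whatever the action. Actions are pairs $(i,j)\in[m]\times[B]$, with $B$ large enough that $J_kB/(B-1)\le1$ for all $k$. The unlabeled policy is uniform. For each nonempty $I\subseteq[m]$, the class $\Pi$ contains the policy uniform on $I\times[B]$. Thus $M=2^m$ suffices.

Draw a uniformly random partition $I_0,\dots,I_K$ of $[m]$ with $|I_k|=mp_k$. Independently, draw independent uniform indices $j^*(s,i)\in[B]$. The labeling policy picks $i$ uniformly. The reward and its choice of $j$ are as follows.

- If $i\in I_k$ with $k\ge1$, the reward is $0$ at $j^*(s,i)$ and $J_kB/(B-1)$ at every other $j$. The labeling policy picks $j$ uniformly with probability $J_L/J_k$, and picks $j^*(s,i)$ otherwise.
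- If $i\in I_0$, the reward is $J_L$ at $j^*(s,i)$ and $0$ at every other $j$. The labeling policy picks $j^*(s,i)$.

In both cases the mean label given $(s,i)$ is $J_L$. Let $\pi_k$ be uniform on $I_k\times[B]$, so that $J(\pi_k)=J_k$. These policies have disjoint supports, and on the support of $\pi_k$,

$$
q_kd^{\pi_k}=\frac{q_k}{Smp_kB}=\frac{J_L}{J_k}\cdot\frac1{SmB}\le d_L .
$$

So every realization has the properties required by the theorem.

**What the learner sees.** With probability at least $1-N^2/S$, the labeled transitions start from distinct states. This event is independent of the partition and the indices. Condition on such states and on the partition.

Each labeled transition now uses a separate index $j^*(s,i)$. After averaging over that index, the law of $(j,y)$ given $i$ is invariant under permutations of $[B]$. Therefore $i$ and $j$ are uniform, $y$ is Bernoulli with mean $J_L$, and the three are independent. In particular, the data is independent of the partition. The indices at states with no labeled transition are independent of both.

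**Bounding the return.** At a state with no labeled transition, every action therefore has posterior mean reward $\sum_{k\ge1}p_kJ_k+p_0J_L/B$. The other states have total occupancy at most $N/S$. Averaging over instances,

$$
\mathbb EJ(\widehat\pi)\le\sum_{k\ge1}p_kJ_k+\frac1B+\frac{N+N^2}{S}.
$$

The first term is (1). Take $B$ and $S$ large, and choose an instance on which the return is at most this average. ∎

### A.3 Proofs of Proposition 4.3 and Case (III)

**Proposition 4.3.** Use the states and actions of Appendix A.2 with $m=2$. In the linear instance, the labeling policy is uniform, and the reward is $1/2$ for $i=1$ and $1$ for $i=2$. The features are the indicators of $i$. A learner with expected return at least $1-\delta$ selects $i=1$ with average probability at most $2\delta$.

In the second instance, change only $i=2$. The reward is now $1$ at a uniformly random hidden index $j^*(s,2)$ and $0$ elsewhere. Whenever the labeling policy picks $i=2$, it picks that index. Then $J_L=3/4$. Let $\Pi$ consist of the two policies uniform on $\{i\}\times[B]$. The first has return $1/2$ and is covered with weight $1/2$, so (1) equals $1/6$.

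Given distinct labeled states, the data has the same law in both instances after averaging over $j^*$. As in Appendix A.2, the average return in the second is at most $\frac12(2\delta)+1/B+(N+N^2)/S$. This is at most $2\delta$ for large $B$ and $S$. ∎

**Case (III).** From the initial state, action $i\in[C]$ leads to a uniform state in a block $S_i$ of size $B$. The process then enters an absorbing state. The blocks form a uniformly random partition, and the reward is the indicator of $S_{i^*}$ for a uniform $i^*$. Let $\Pi$ consist of the $C$ initial actions, and let the labeling policy be uniform.

If $J^*$ is the optimal return, then $J_L=J^*/C$. Given accurate occupancies, Theorem 4.1 thus yields a return tending to $J^*$, at a rate independent of $B$.

Now consider $n$ labeled transitions alone. Each involves at most one block state. Drawing these states without replacement within blocks changes the law of the sample by at most $n^2/B$ in total variation. After this change, the observed block states are uniformly random distinct states, and the sample is independent of $i^*$. The expected return is therefore at most $J^*(1/C+n^2/B)$. ∎

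### A.4 Optimal Ratio on Merged Data: Proof of Theorem 4.4

**The guarantee.** Sums over $x$ below run over the support of $rd_L$. The objective in (3) is finite at $d_L$, so $\widehat d>0$ on this support. First-order optimality gives $\sum_xrd_L\,d/\widehat d\le J_L$ for every occupancy $d$. By Cauchy–Schwarz,

$$
J(\widehat d)\,J_L\ \ge\ \Big(\sum_xr\widehat d\Big)\Big(\sum_x\frac{rd_Ld}{\widehat d}\Big)\ \ge\ \Big(\sum_xr\sqrt{d_Ld}\Big)^2. \tag{6}
$$

Let $Z=\sum_kq_kJ(\pi_k)^2$, which we may assume positive. Take $d=\sum_kt_kd^{\pi_k}$ with $t_k=q_kJ(\pi_k)^2/Z$. Cauchy–Schwarz gives $\sqrt{d_Ld}\ge\sum_k\sqrt{q_kt_k}\,d^{\pi_k}$ pointwise. The right side of (6) is therefore at least

$$
\Big(\sum_k\sqrt{q_kt_k}\,J(\pi_k)\Big)^2=Z .
$$

This proves that the return is at least (1).

Let $d^*$ attain $J^*=J_C^*$. If $C=1$, then $d^*=d_L$, and (1) gives $J(\widehat d)\ge J^*$. If $C>1$, then $d'=(Cd_L-d^*)/(C-1)$ is an occupancy. Apply (1) to $d^*$ and $d'$ with weights $1/C$ and $1-1/C$:

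$$
J(\widehat d)\ \ge\ \frac{CJ_L+(J^*)^2/J_L-2J^*}{C-1}\ \ge\ \frac{2\sqrt C-2}{C-1}J^*=\frac{2J^*}{1+\sqrt C}.
$$

**The matching lower bound.** A constant reward shows that no ratio exceeds $1$, which settles $C=1$. For $C>1$, take a rational $p\in[1/C,1/\sqrt C]$. Use one state, $m$ actions, and a hidden set $I$ of $pm$ actions. Let $d_L$ spread mass $1/C$ uniformly on $I$, and the remaining mass uniformly outside $I$. Then

$$
m\,d_L\le\max\Big\{\frac1{Cp},\frac{1-1/C}{1-p}\Big\}\le1+\frac1{\sqrt C}\le\frac1\lambda .
$$

We can therefore choose $d_U$ so that $\mu$ is uniform. Set $r=c/(md_L)$ for a small $c>0$. Then $g\equiv\lambda c$, so the law of the merged data does not depend on $I$.

The reward is $cCp$ on $I$ and $cC(1-p)/(C-1)$ elsewhere. The policy uniform on $I$ is covered, so $J_C^*\ge cCp$. Averaging over a uniformly random $I$ bounds the ratio of any flag-blind learner by

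$$
p+\frac{(1-p)^2}{(C-1)p}.
$$

This tends to $2/(1+\sqrt C)$ as $p\to1/\sqrt C$. ∎

### A.5 Limits of Conservative Objectives: Proof of Theorem 4.5

Put $\omega=\lambda/C$. Let $d^*$ attain $J^*=J_C^*$, and let $d_g$ maximize $\widehat J$. Since $g\le r$, we have $J(d_g)\ge\widehat J(d)$ for every occupancy $d$.

**No penalty.** Consider the occupancy

$$
\nu=\frac{\omega d^*+(1-\lambda)d_U}{\omega+1-\lambda}.
$$

From $\lambda d_L\ge\omega d^*$ we get $f\ge\omega d^*/(\omega d^*+(1-\lambda)d_U)$. Hence $J(d_g)\ge\widehat J(\nu)\ge\omega J^*/(\omega+1-\lambda)$, which is the stated ratio.

For tightness, take one state and two actions, with $d_L=(q,1-q)$, $q<1/C$, and $d_U=(1,0)$. Let the first reward be $1$, and let the second be slightly above $\lambda q/(\lambda q+1-\lambda)$. Maximizing $\widehat J$ selects the second action, while $J_C^*\ge Cq$. Let $q\to1/C$.

**A constraint that attains $\sqrt\omega$.** By Cauchy–Schwarz,

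$$
J(d_g)\ge\widehat J(d^*)\ge\omega\sum_xr\frac{(d^*)^2}{\mu}\ge\frac{\omega(J^*)^2}{J(\mu)}.
$$

So $(\mu+d_g)/2$ has return at least $\sqrt\omega J^*$. Occupancies of this form are exactly the maximizers of $\widehat J$ subject to $d\ge\mu/2$.

**The tree.** It remains to bound every return-based ratio by $11\sqrt\omega$. We may assume $\sqrt\omega<1/11$. Choose $W=2^m$ with $1/4\le W\sqrt\omega<1/2$, so that $W\ge4$. Let $q=1/C$ and $\kappa=W/(W-1)\le4/3$. Define

$$
M_j=\lambda\big((1-q)\kappa+q2^j\big)\quad(0\le j\le m),\qquad M_{m+1}=1.
$$

This sequence increases, because $M_m\le2/3+\omega W<1$.

The MDP contains a complete binary tree of depth $m$. An internal node has one action for each child. A leaf has one action, which leads to an absorbing state. A separate initial state has two actions:

- *Enter* leads to the root.
- *Scatter* picks a depth $j\in\{0,\dots,m\}$ with probability $\sigma_j=(M_{j+1}-M_j)/(1-M_0)$. It passes through $j$ waiting states and then lands on a uniform node of depth $j$.

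Each nonabsorbing pair $x$ can be visited at only one time $h(x)$. Its occupancy is thus its visit probability times $(1-\gamma)\gamma^{h(x)}$. All policies give the absorbing state the same occupancy.

Let $\mu$ be the policy that enters with probability $M_0$ and chooses children uniformly. It uses each edge into depth $j$ with probability

$$
2^{-j}M_j=\lambda\big((1-q)\kappa2^{-j}+q\big), \tag{7}
$$

and each leaf action with probability $1/W$.

**The hidden leaf.** Fix a leaf $\theta$. Call the edge into depth $j$ that leaves the path to $\theta$ its *$j$-th exit*. Define two policies, both of which enter.

- The policy $\pi^\circ$ takes the $j$-th exit with total probability $\delta_j=\frac16(2/3)^{j-1}$, and moves uniformly after exiting. It reaches $\theta$ with probability $\xi=1-\sum_{j\le m}\delta_j\ge1/2$.
- The policy $\pi'$ goes to a uniformly random leaf other than $\theta$. It uses each edge into depth $j$ with probability at most $\kappa2^{-j}$, with equality at the exit.

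Set $d_L=qd^{\pi^\circ}+(1-q)d^{\pi'}$. By (7), $\lambda d_L\le\mu$ on the tree edges. The same inequality holds for *enter* because $\lambda\le M_0$, and for the leaf actions because $M_m\le1$. Hence $d_U=(\mu-\lambda d_L)/(1-\lambda)$ is an occupancy. The labeled fractions satisfy

$$
f(j\text{-th exit})=\frac{(1-q)\kappa2^{-j}+q\delta_j}{(1-q)\kappa2^{-j}+q}\ge\delta_j,\qquad f(\text{action at }\theta)=\omega\xi W.
$$

Mark the $m$ exits and the action at $\theta$. On marked pairs, set

$$
r(x)=\frac{\eta}{(1-\gamma)\gamma^{h(x)}f(x)},
$$

and set $r=0$ elsewhere. Here $\eta>0$ is independent of $\theta$ and small enough that $r\le1$. A visit to a marked pair contributes $\eta$ to $\widehat J$ and $\eta/f(x)$ to $J$.

**Indistinguishability.** A trajectory starting at a node on the path to $\theta$ meets exactly one marked pair. A trajectory starting at any other node meets none. Therefore

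$$
\widehat J(\pi)=\eta\Big(\pi(\text{enter})+\pi(\text{scatter})\sum_j\sigma_j2^{-j}\Big).
$$

The dynamics, $\mu$ and $\widehat J$ do not depend on $\theta$, so neither does the output of a return-based learner.

Draw $\theta$ uniformly. A trajectory contains at most one edge into depth $j$, and that edge is an exit with probability $2^{-j}$. The trajectory ends at $\theta$ with probability $1/W$. Hence

$$
\mathbb EJ(\widehat\pi)\le\eta\sum_{j\ge1}\frac{2^{-j}}{\delta_j}+\frac{\eta}{\omega\xi W^2}\le\eta\Big(12+\frac2{\omega W^2}\Big).
$$

For every $\theta$, we have $J_C^*\ge J(\pi^\circ)\ge\eta/(\omega W)$. For some $\theta$, the ratio is therefore at most

$$
12\omega W+\frac2W=\sqrt\omega\Big(12z+\frac2z\Big)\le11\sqrt\omega,\qquad z=W\sqrt\omega\in\big[\tfrac14,\tfrac12\big).\qquad∎
$$

### A.6 Square-Root Reweighting: Proof of Proposition 4.6

Maximize the concave function $\sum_xr\sqrt{d_Ld}$ over occupancies. A maximizer is positive on the support of $rd_L$, since otherwise the derivative in the direction of $d_L$ would be infinite. Its first-order condition is self-consistency, which proves existence.

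Let $\widehat d$ be self-consistent, with return $J$, and let $d\le Cd_L$ be an occupancy. Summing over the support of $rd_L$,

$$
\frac{J(d)^{3/2}}{\sqrt{CJ}}\le\frac1{\sqrt C}\sum_x\frac{r\,d^{3/2}}{\widehat d^{\,1/2}}\le\sum_xr\,d\sqrt{\frac{d_L}{\widehat d}}\le\sum_xr\sqrt{d_L\widehat d}\le\sqrt{J_LJ}.
$$

The four steps use Hölder's inequality, coverage, self-consistency and Cauchy–Schwarz. Thus $J(d)^3\le CJ_LJ^2$. The case $d=d_L$, $C=1$ gives $J_L\le J$. It follows that $(J_C^*)^3\le CJ^3$.

For tightness, take one state and two actions, with $d_L=(1/C,1-1/C)$ and $r=(1,C^{-1/3})$. Then $J_C^*=1$, and self-consistency forces $\widehat d\propto d_Lr^2$. Therefore

$$
J=\frac{1+(C-1)/C}{1+(C-1)C^{-2/3}}\le2C^{-1/3}.\qquad∎
$$
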